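# Reflex or Bayes: A Free Energy Principle for Periodic Diffusions with Generic Additive Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy principle asserts that a system which keeps the entropy of its sensations low must appear to perform Bayesian inference. Biehl, Pollock and Kanai showed that the derivation of such inference from a Markov blanket fails. We derive it from low entropy instead. Our environment is a smooth diffusion on a torus with unit white noise and at least two sensory coordinates. The external coordinates $\psi$ enter the sensory drift through an additive term $h(\psi)$. For generic $h$, whatever the remaining dynamics, we prove that exactly one of two alternatives holds. Either a memoryless reflex attains the least possible sensory entropy, or every agent that comes close to this entropy is approximately Bayesian. The latter means that the ergodic density of $\psi$ given the present sensory, active and internal coordinates is close, in expected KL divergence, to the posterior given the agent's entire past. The same dichotomy holds for any Hölder running cost, and we exclude the reflex alternative for an explicit class of actuators. The proof shows that the value of a belief is either linear or strictly concave. It gives no rate of convergence.

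## Overview

In [2] it is argued that an ergodic system with a Markov blanket appears to solve the problem of Bayesian inference. Biehl, Pollock and Kanai [1] refuted several steps of this argument. In particular, they found no reason for the variational density to be close to a posterior. They left open whether the argument can be repaired.

Here we return to the older motivation of the principle, that organisms keep their sensory entropy low [3]. This is a property of the ergodic density, and it presupposes no beliefs, model or free energy. We ask whether it forces inference.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The external, sensory and active coordinates are $\psi\in\mathbb T^d$, $s\in\mathbb T^k$ and $a\in\mathbb T^{n_a}$. Densities refer to normalised Lebesgue measure. The *environment* is

$$
\begin{aligned}
d\psi&=f_\psi(\psi,s,a)\,dt+dW^\psi,\\
ds&=\big(h(\psi)+g(s,a)\big)\,dt+dW^s,
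\end{aligned}\tag{1}
$$

with smooth $f_\psi,h,g$ and independent standard Brownian motions. Each sensor is thus a noisy oscillator whose frequency depends on the world.

An *agent* is a process $X_t=(s_t,a_t,\lambda_t)$, $t\in\mathbb R$, that is jointly stationary with $\psi_t$ and obeys Equation (1), with noise increments independent of the past. The internal coordinate $\lambda$ may lie in any standard Borel space. We require the following.

**Condition 1.** For $t\ge0$, $(a_t,\lambda_t)$ is a progressively measurable function of $X_0$, the sensory path on $[0,t]$, and a private noise. The private noise is independent of the past up to time $0$ together with $W^\psi,W^s$.

This covers the systems of [1, Condition 1], in which $(a,\lambda)$ is finite-dimensional with smooth drifts $f_a(s,a,\lambda)$, $f_\lambda(s,a,\lambda)$ and its own additive noise. We call these *Langevin agents*. It also covers *reflexes*, which have no $\lambda$ and set $a_t=\alpha(s_t)$ for a Borel map $\alpha$.

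Agents are compared through

$$
J=\gamma H(S)+\mathbb E\,c(\psi,s,a),\qquad J^*=\inf_{\text{agents}}J. \tag{2}
$$

Here $H(S)$ is the entropy of the ergodic sensory density $p^*(s)$, $\gamma\geq0$, and $c$ is Hölder continuous. The case of the free energy principle is $\gamma=1$, $c=0$.

Every agent defines two densities over the external coordinates:

$$
q_t=p^*(\Psi\mid s_t,a_t,\lambda_t),\qquad \pi_t=p(\Psi_t\mid X_r,\ r\le t). \tag{3}
$$

The first is read off the present state by a fixed map. The second is the exact Bayesian filter for the true environment, and is in general infinite-dimensional. We measure their difference by

$$
\mathcal E=\mathbb E\big[D_{KL}[q_t\|\pi_t]+D_{KL}[\pi_t\|q_t]\big].
$$

Our only further assumption concerns $h=(h_1,\dots,h_k)$.

**Condition 2.** The functions $1,h_1,\dots,h_k$ are linearly independent, and:

(a) Arbitrary vectors at finitely many distinct points of $\mathbb T^d$ can be interpolated by a field in the Lie algebra generated by $\nabla h_1,\dots,\nabla h_k$.

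(b) $h_1$ has a unique global maximiser $x_*$, which is nondegenerate. The ratio $|\nabla h_1|^2/(h_1(x_*)-h_1)$ has a unique global maximiser $y_*$ on $\mathbb T^d\setminus\{x_*\}$.

We make the following main observations about environments of the form (1).

- Under Condition 2, either a reflex attains $J^*$, or $J\to J^*$ forces $\mathcal E\to0$ uniformly over all agents. The alternatives exclude each other, and Langevin agents can approach $J^*$ (Observation 5).
- Condition 2 is generic as soon as $k\ge2$, however large $d$ is (Observation 6).
- Under Condition 2, if actions are bounded forces on the external coordinates whose directions lie in no rational hyperplane, no reflex minimises sensory entropy. Nearly minimal entropy then always forces inference (Observation 7).

Later work on the principle addresses different questions. The inference theorem of [4] concerns conditional means given the present blanket in Gaussian steady states. Its neglect of history is criticised in [5]. Conditional independence at one time and on path space is analysed in [6] and [7] respectively.

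In control theory the posterior is known to be *sufficient* for optimal control [8, 9]. It is not necessary in general, since finite-state controllers can be optimal [10]. Necessity results descend from the good regulator theorem [11]. The closest ones assume competence on a rich family of games, interventions or bets [12–14], or yield set-valued beliefs that may be trivial [15]. Here there is one fixed task, and the conclusion concerns the full posterior. The idea that later inputs can expose forgotten information is in [12]. We prove that the sensory noise supplies enough such inputs.

## 1. The Value of a Belief

Until Section 5 we take $\gamma=0$.

Let $Q$ be the reference measure under which the increments $W$ of $\psi$ and $Y$ of $s$ are independent Brownian motions in $\mathbb R^d$ and $\mathbb R^k$. A *control* is a progressively measurable map from $Y$ to action paths. Let $L_t$ be the Girsanov density of Equation (1) with respect to $Q$.

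A finite initial measure $\rho$ for $\psi$ evolves into the unnormalised filter

$$
\rho_t(dx)=\mathbb E_Q[L_t;\ \psi_t\in dx\mid Y],
$$

which is linear in $\rho$. If $\rho$ is a probability measure, the mass $|\rho_t|$ is the likelihood of $Y$, and $\rho_t/|\rho_t|$ is the posterior. For an agent we also write $\pi^T=p(\Psi_T\mid X_r,\ 0\le r\le T)$.

**Observation 1.** *There are a constant $c^*$ and a function $V(s,\rho)$, jointly continuous for weak convergence, concave and positively homogeneous in $\rho$, such that for all $T>0$*

$$
V(s,\rho)=\inf_{\text{controls}}\mathbb E_Q\Big[\int_0^T\!\langle\rho_t,\,c(\cdot,s_t,a_t)-c^*\rangle\,dt+V(s_T,\rho_T)\Big]. \tag{4}
$$

*Every agent satisfies*

$$
0\le \mathbb E\big[V(s_T,q_T)-V(s_T,\pi^T)\big]\le T\,(\mathbb E c-c^*). \tag{5}
$$

*Moreover, $c^*$ is the infimum of $\mathbb Ec$ both over all agents and over Langevin agents.*

*Proof.* We construct $V$ in Appendix B. Given $X_0$ and the private noise, $\psi_0$ has law $q_0$ and the agent uses a control. Equation (4) and homogeneity give

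$$
\mathbb E V(s_0,q_0)\le T(\mathbb Ec-c^*)+\mathbb E V(s_T,\pi^T).
$$

By stationarity this is the upper bound in (5). The lower bound is Jensen's inequality, since $q_T=\mathbb E[\pi^T\mid X_T]$. Hence $\mathbb Ec\ge c^*$. Appendix C constructs Langevin agents that approach $c^*$. ∎

Equation (5) bounds the value of what an agent forgets by its excess cost. It remains to decide whether something can be forgotten at no cost.

## 2. Beliefs That Can Be Treated Alike

For nonzero finite measures $\rho^1,\dots,\rho^m$ put

$$
\operatorname{gap}(s;\rho^1,\dots,\rho^m)=V\Big(s,\sum_i\rho^i\Big)-\sum_iV(s,\rho^i)\ \ge 0.
$$

The family is *flat at $s$* if the gap vanishes, and *flat* if it is flat at some $s$. By concavity, $V(s,\cdot)$ is then linear on the cone that the family spans, so its members can be rescaled separately. By continuity, weak limits of normalised flat families are flat.

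Let $\mathcal H$ be the span of $h_1,\dots,h_k$, and let $p_\tau$ be the transition density of Brownian motion on $\mathbb T^d$. For a kernel $K$, the measure $K\rho$ has density $\int K(x,\cdot)\rho(dx)$.

**Observation 2.** *Let $(\rho^i)$ be flat at $s$.*

*(i) (Tilting.) For every $\theta\in\mathbb R^k$, the family $(e^{\theta\cdot h}\rho^i)$ is flat at $s+\theta$.*

*(ii) (Waiting.) For every $\tau\in(0,1]$ there is a continuous kernel $K$ such that $(K\rho^i)$ is flat at $s$ and*

$$
\Big|\ln\frac{K(x,y)}{p_\tau(x,y)}\Big|\le C\big(\operatorname{dist}(x,y)+\sqrt\tau\big). \tag{6}
$$

*The kernel may depend on the family, but $C$ depends only on the environment.*

*(iii) For every $u\in\mathcal H$, the family $(e^{|\nabla u|^2}\rho^i)$ is flat at $s$.*

*Proof.* Take a control that is $\varepsilon$-optimal in Equation (4) for $\sum_i\rho^i$, and use it also for each $\rho^i$. The running cost is linear, so subtracting gives

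$$
\mathbb E_Q\operatorname{gap}(s_T;\rho^1_T,\dots,\rho^m_T)\le\varepsilon .
$$

By Appendix A, $\rho_T^i=M_T\,Z[Y,a]\rho^i$. Here $M_T$ is a positive scalar with $\mathbb E_QM_T^{-1}$ bounded uniformly over controls, and the kernel $Z$ is defined for every continuous sensory path.

Fix a linear path $y$ and a tube $E$ around it. By Cauchy–Schwarz,

$$
\mathbb E_Q[M_T;E]\ge Q(E)^2/\mathbb E_QM_T^{-1},
$$

which is bounded below independently of the control. Let $\varepsilon\to0$ and then shrink the tube. We obtain paths $y^n\to y$ and action paths $a^n$ for which the gap of $(Z[y^n,a^n]\rho^i)$ at $s+y^n_T$ tends to zero. By property (Z1) of Appendix A, a subsequence of $Z[y,a^n]$ converges uniformly to a kernel $K$, and $(K\rho^i)$ is flat at $s+y_T$.

Taking $y_t=\theta t/T$ and $T\to0$ gives (i), by (Z2). Taking $y=0$ and $T=\tau$ gives (ii), by (Z3).

For (iii), tilt by $\sqrt{2/\tau}\,u$, wait for time $\tau$, and tilt back. This returns to $s$ and sends $\delta_x$ to the measure with density

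$$
K(x,y)\exp\big(\sqrt{2/\tau}\,(u(x)-u(y))\big).
$$

Substitute $y=x+\sqrt\tau\,\xi$ with $\xi$ standard Gaussian. By (6) and dominated convergence, this measure tends weakly, uniformly in $x$, to $\mathbb E[e^{-\sqrt2\,\nabla u(x)\cdot\xi}]\,\delta_x=e^{|\nabla u(x)|^2}\delta_x$. ∎

The conjugation in (iii) and the use of gradient flows below are ideas from bilinear control of the Schrödinger equation [16, 17]. Here the sensory noise plays the part of the control. The moves are so fast that the agent's actions cannot undo them.

## 3. Linearity or Strict Concavity

**Observation 3.** *Under Condition 2, either $V(s,\cdot)$ is linear for every $s$, or it is strictly concave on the probability measures for every $s$.*

*Proof.* Suppose that strict concavity fails, so that two different probability measures form a flat pair. We show that all finite families of point masses are flat.

For $u\in\mathcal H$ sufficiently small, $u(y)-\frac12\operatorname{dist}(x,y)^2$ has a unique maximiser $y=\Phi_u(x)$, and $\Phi_u(x)=x+\nabla u(\Phi_u(x))$. Hence the $n$-fold iterate of $\Phi_{u/n}$ converges uniformly to the time-one flow of $\nabla u$, for every $u\in\mathcal H$. By Laplace's method, the probability measure proportional to $p_\tau(x,y)e^{u(y)/\tau}dy$ concentrates at $\Phi_u(x)$ as $\tau\to0$, uniformly in $x$. Factors bounded above and below do not change this limit.

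Let $\mathcal G$ be the group generated by these flows. By Condition 2(a) and the Chow–Rashevskii theorem, $\mathcal G$ is transitive on each connected component of the space of $m$-tuples of distinct points. This space is connected if $m=2$ or $d\ge2$. For $d=1$ its components differ only by relabelling.

*Step 1: a flat pair that distinguishes $x_*$ from $y_*$.* Let $\mathcal R$ be the uniform closure of the set of functions $r$ such that $(\rho,r\rho)$ is a flat pair of positive continuous densities. Waiting for a short time turns our initial pair into one of this form. Its ratio is nonconstant, because $K\rho\to\rho$ weakly as $\tau\to0$.

Tilt any such pair by $u/\tau$, with $u$ small, and then wait for time $\tau$. The new ratio is

$$
y\mapsto\frac{\int K(x,y)e^{u(x)/\tau}r(x)\rho(dx)}{\int K(x,y)e^{u(x)/\tau}\rho(dx)},
$$

which tends uniformly to $r\circ\Phi_u$. So $\mathcal R$ is invariant under composition with $\Phi_u$, and hence with $\mathcal G$. By transitivity on pairs there is a flat pair $(\rho,r\rho)$ with $r(x_*)\ne r(y_*)$.

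*Step 2: two flat point masses.* Put $u=h_1-h_1(x_*)$. The subtracted constant only rescales measures. Let $\theta>0$ be the maximal ratio in Condition 2(b), and set

$$
G_t=(\theta+t)u+|\nabla u|^2 .
$$

Then $G_0\le0$, with equality exactly at $x_*$ and $y_*$. Multiplication by $e^{nG_t}$ preserves flatness, by (i) and (iii).

Fix small disjoint neighbourhoods of these two points. For small $\varepsilon>0$ their union contains all maximisers of $G_t$ with $|t|\le\varepsilon$. For $t=\varepsilon$ the maximiser is $x_*$. For $t=-\varepsilon$ all maximisers are near $y_*$, because near $x_*$

$$
G_{-\varepsilon}\le\varepsilon|u|<\varepsilon|u(y_*)|=G_{-\varepsilon}(y_*).
$$

For large $n$, the normalised measure $e^{nG_t}\rho$ gives almost all its mass to the two neighbourhoods, uniformly in $t$. By continuity, some $t$ gives them equal mass. Shrinking the neighbourhoods shows that $(\mu,r\mu)$ is flat at some $s$, where $\mu=\delta_{x_*}+\delta_{y_*}$.

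Thus $V(s,\cdot)$ is linear on the sector of measures $w_0\delta_{x_*}+w_1\delta_{y_*}$ whose log-odds $\ln(w_1/w_0)$ lie in a certain interval of positive length. For $j\in\mathbb Z$ and $t\geq0$, multiplication by $e^{2\pi ju+t|\nabla u|^2}$ preserves flatness *at this same $s$*. It shifts the log-odds by

$$
2\pi j\,u(y_*)+t\,|\nabla u(y_*)|^2 .
$$

Both $u(y_*)$ and $\nabla u(y_*)$ are nonzero, so every real shift occurs. The shifted sectors overlap and cover the open quadrant. Hence $(\delta_{x_*},\delta_{y_*})$ is flat.

*Step 3: moving point masses.* By (i), a flat family of point masses is flat at every $s$. For small $u\in\mathcal H$, wait for time $\tau$, tilt by $u/\tau$, normalise each member, and let $\tau\to0$. This sends each $\delta_x$ to $\delta_{\Phi_u(x)}$. The set of flat $m$-tuples is therefore closed and invariant under $\mathcal G$ and relabelling. If it contains one tuple of distinct points, it contains all tuples. By Step 2 this is so for $m=2$.

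*Step 4: adding a point.* Suppose that all $m$-tuples are flat, with $m\ge2$. We split one point mass in two by letting it travel both ways around the torus.

Take $u$ as in Step 2 and coordinates with $x_*=0$. Let $U$ be an open ball around $0$, of radius less than $1$, on whose closure $u$ is concave. Choose $\kappa$ with $\kappa u<-2\pi^2$ outside $U$. For $z\in\mathbb R^d$ with $|z|\le2\pi$, the function

$$
S_z(y)=\kappa u(y)-\tfrac12|y-z|^2
$$

has a unique maximiser $P(z)$ on $\overline U$, and it lies in $U$. The map $P$ is injective, since $z=P(z)-\kappa\nabla u(P(z))$. The measure $\nu_z=1_Ue^{S_z/\tau}dy$ concentrates at $P(z)$ as $\tau\to0$.

Wait for time $\tau$ and tilt by $\kappa u/\tau$. Write $p_\tau$ as a sum over lifts to $\mathbb R^d$. For $t\in[0,2\pi]$, the image of $\delta_{te_1}$ is proportional to

$$
\nu_{te_1}+\nu_{(t-2\pi)e_1},
$$

up to a factor bounded above and below and a remainder of exponentially smaller mass. Indeed, one of these two lifts attains an exponent of at least $-\pi^2/2$. All other lifts have length at least $2\pi$, and so have exponent at most $-(2\pi-1)^2/2$ on $U$. Outside $U$ all exponents are below $-2\pi^2$.

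The first term dominates exponentially for $t\le1$, and the second for $t\ge2\pi-1$. Choose $t_\tau\in[1,2\pi-1]$ at which their masses agree. Apply the two moves to the flat tuple consisting of $t_\tau e_1$ and $m-1$ fixed distinct points of $[0,1)e_1$. Along a subsequence we obtain a flat family

$$
(w_0\delta_{y_0}+w_1\delta_{y_1},\ \delta_{y_2},\dots,\delta_{y_m}),\qquad w_0,w_1>0 .
$$

Its $m+1$ points are distinct because $P$ is injective. The pair $(\delta_{y_0},\delta_{y_1})$ is flat at the same $s$. Adding the two gaps shows that all $m+1$ point masses form a flat family. By Step 3, all $(m+1)$-tuples are flat.

By induction, every $V(s,\cdot)$ is linear on finitely supported measures, and by continuity on all measures. ∎

## 4. The Linear Case

**Observation 4.** *If $V(s,\cdot)$ is linear for every $s$, there are $w\in C^2(\mathbb T^{d+k})$ and a Borel map $\alpha$ such that*

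$$
D(\psi,s,a):=\tfrac12\Delta w+f_\psi\cdot\nabla_\psi w+(h+g)\cdot\nabla_sw+c-c^* \tag{7}
$$

*is nonnegative and $D(\psi,s,\alpha(s))=0$ for all $\psi,s$. In particular, the reflex $\alpha$ attains $c^*$.*

*Proof.* We use the standard solvability of the fully observed ergodic Bellman equation on a torus [18]. For our smooth drifts and Hölder cost, there are $w\in C^2$ and a constant $c^o$ with

$$
\tfrac12\Delta w+\min_a\{f_\psi\cdot\nabla_\psi w+(h+g)\cdot\nabla_sw+c\}=c^o .
$$

Itô's formula gives $\mathbb Ec\ge c^o$ for every agent, so $c^*\ge c^o$.

Write $V(s,\rho)=\langle\rho,v(\cdot,s)\rangle$ with $v$ continuous. Start Equation (1) at a maximiser of $v-w$, with a constant action that attains the above minimum there. Equation (4) and the choice of starting point give

$$
w(\psi_0,s_0)\le\mathbb E\Big[\int_0^T(c-c^*)\,dt+w(\psi_T,s_T)\Big].
$$

Dividing by $T$ and letting $T\to0$ gives $c^*\le c^o$. Hence $c^*=c^o$ and $D\ge0$.

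Every agent has $\mathbb ED=\mathbb Ec-c^*$. By Cauchy–Schwarz,

$$
\mathbb E\int\sqrt{D(\psi,s_t,a_t)}\,d\psi\le(\mathbb Ec-c^*)^{1/2}\Big(\mathbb E\int\pi_t^{-1}d\psi\Big)^{1/2}.
$$

By (F1) and (F2) of Appendix A, the sensory density is bounded below and the last factor is bounded above, uniformly over agents. A minimising sequence therefore shows that the continuous function $s\mapsto\min_a\int\sqrt D\,d\psi$ vanishes identically. Let $\alpha$ be a Borel selection of minimisers. ∎

## 5. Approximate Equality of $q_t$ and $\pi_t$

We now allow any $\gamma\geq0$ and state the main result.

**Observation 5.** *Let the environment (1) satisfy Condition 2, and let $J$ be as in Equation (2). Then $J^*$ is also the infimum over Langevin agents, and exactly one of the following holds.*

*(A) Some reflex attains $J^*$.*

*(B) For every $\varepsilon>0$ there is a $\delta>0$ such that every agent with $J\le J^*+\delta$ satisfies*

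$$
\mathbb E\big[D_{KL}[q_t\|\pi_t]+D_{KL}[\pi_t\|q_t]\big]\le\varepsilon .
$$

*Proof.* First let $\gamma=0$. If $V$ is linear, Observation 4 gives (A). Otherwise $V$ is strictly concave by Observation 3. Let $d_w$ metrise weak convergence. By compactness, for each $\eta>0$ there is $b_\eta>0$ such that

$$
V\big(s,\tfrac{\mu+\nu}2\big)-\tfrac12V(s,\mu)-\tfrac12V(s,\nu)\ge b_\eta
$$

for all $s$ and all probability measures with $d_w(\mu,\nu)\ge\eta$. Apply this to $q_T$ and $\pi^T$. Jensen's inequality bounds the expectation of the midpoint term by $\mathbb EV(s_T,q_T)$. Equation (5) then gives

$$
2b_\eta\,\mathbb P\big(d_w(q_T,\pi^T)\ge\eta\big)\le T(\mathbb Ec-c^*).
$$

Along a minimising sequence the right side tends to zero for each fixed $T$. By (F3), $\pi^T$ is close to $\pi_T$ for large $T$, uniformly over agents. By stationarity, $d_w(q_t,\pi_t)\to0$ in probability. Now (F4) gives $\mathcal E\to0$, which is (B).

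For general $\gamma$ and a positive Hölder density $p(s)$, put $c_p=c-\gamma\ln p$. Gibbs' inequality gives

$$
J\le\mathbb Ec_p, \tag{8}
$$

with equality if the agent's sensory density is $p$. Together with (F1) and Observation 1, this shows that Langevin agents approach $J^*$.

Suppose that (B) fails, so there are agents with $J\to J^*$ and $\mathcal E\ge\varepsilon$. By (F1), a subsequence of their sensory densities converges uniformly to a positive Hölder density $p$. Along it $\mathbb Ec_p\to J^*$, so by (8) it is a minimising sequence for the cost $c_p$. The first part of the proof yields a reflex with $\mathbb Ec_p=J^*$. By (8) this reflex attains $J^*$.

Finally, every reflex has $\mathcal E>0$ by (F5). So (A) excludes (B). ∎

## 6. When the Alternatives Occur

**Observation 6.** *For all $d\ge1$ and $k\ge2$, Condition 2 holds on a residual subset of $C^\infty(\mathbb T^d,\mathbb R^k)$.*

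*Proof.* See Appendix D. ∎

**Observation 7.** *Assume Condition 2, let $g$ depend on $s$ only, and let*

$$
f_\psi=f_0(\psi,s)+B\,(\sin a_1,\dots,\sin a_{n_a})^\top,
$$

*where $f_0$ is any smooth field and $B$ is a constant matrix with $B^\top n\neq0$ for all nonzero $n\in\mathbb Z^d$. Then (B) holds for $J=H(S)$. It also holds for $J=\mathbb Ec(s)$ with any nonconstant Hölder $c$.*

A single actuator suffices if its direction has rationally independent entries.

*Proof.* Suppose that a reflex is optimal for a cost $c(s)$. By the proof of Observation 5, $V$ is linear, so Observation 4 applies. Since $\alpha(s)$ minimises $D$ for every $\psi$,

$$
\sin\alpha(s)\cdot B^\top\nabla_\psi w=-\|B^\top\nabla_\psi w\|_1 .
$$

The left side integrates to zero over $\psi$, so $B^\top\nabla_\psi w=0$. By Fourier expansion, $w$ depends on $s$ only. Equation (7) now says that $h(\psi)\cdot\nabla w(s)$ is independent of $\psi$. Linear independence gives $\nabla w=0$, and hence $c$ is constant.

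Suppose next that a reflex with sensory density $p$ minimises $H(S)$. By (8) it is optimal for $c=-\ln p$, so $p$ is uniform. The uniform density is the unique maximiser of entropy, so every agent has uniform sensory density. Then every reflex is optimal for $c=\cos s_1$, which we have just excluded. ∎

## 7. Interpretation

It is noted in [1] that the Free Energy Lemma becomes trivial if the variational density is taken to be $p^*(\Psi|s,a,\lambda)$. We use exactly this density, but compare it with a more demanding posterior. For the generative model (1) and the observed history, the variational free energy of $q_t$ exceeds its minimum by $D_{KL}[q_t\|\pi_t]$. In alternative (B), nearly minimal sensory entropy therefore implies nearly minimal variational free energy on average. The fixed map from states to beliefs also turns the agent's dynamics into approximate Bayesian filtering. This is an averaged, approximate form of the interpretation proposed in [19].

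There is no conflict with the counterexamples of [1]. Our premise is near-optimality, and our beliefs depend on $(s,a,\lambda)$ rather than on $\lambda$ alone. We also do not assume that $\psi$ and $\lambda$ are independent given $(s,a)$. That assumption would make $q_t$ independent of $\lambda_t$, in line with a remark of Biehl recorded in [20].

The conclusion covers all external coordinates, including those that affect neither the cost nor the effect of the actions. Condition 2(a) expresses that their traces in the sensors are mixed together. It excludes, for example, two independent environments with separate sensors, one of which could be ignored.

## 8. Conclusions

For periodic diffusions with at least two generic additive sensors, an agent can approach optimal performance without approaching the full Bayesian posterior only if a reflex is already optimal. This gives a valid route from low sensory entropy to inference. It is also a converse, for a single fixed task, to the sufficiency of the posterior in partially observed control.

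The result does not say that physical systems do minimise sensory entropy. It gives no estimate of $\delta$, which may be very small because the sensory paths used in Section 2 are rare. A single sensory coordinate, non-compact coordinates, and non-additive sensory drifts are not covered.

## Appendix A. Filtering Estimates

The drifts in Equation (1) are bounded. All real powers of $L_t$ therefore have $Q$-expectations that are bounded on bounded time intervals, uniformly over controls. The same holds for $M_T=\exp(\int g\cdot dY-\frac12\int|g|^2dt)$.

Following Clark [21], integrate $\int h(\psi)\cdot dY$ by parts. This gives $\rho_T=M_TZ[Y,a]\rho$. For a continuous path $y$ with $y_0=0$ and a measurable action path, $Z[y,a]\rho$ is the measure $\mathbb E_\rho[e^A;\psi_T\in\cdot\,]$, where $\psi$ is a Brownian motion and

$$
A=y_T\cdot h(\psi_T)+\int_0^T\!\big(f_\psi-\nabla(y_t\cdot h)\big)\cdot dW-\frac12\int_0^T\!\big(|f_\psi|^2+\Delta(y_t\cdot h)+|h|^2+2h\cdot g\big)dt .
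$$

These kernels compose under concatenation of paths. They have three properties, all uniform in $s_0$ and the actions.

**(Z1)** *For fixed $T$ and $R$, the kernels with $\sup|y|\le R$ lie in a compact set of strictly positive continuous functions, and depend uniformly continuously on $y$.*

Up to the factor $e^{y_T\cdot h}$, they are fundamental solutions for $\frac12\Delta$ plus lower-order terms that are bounded together with their spatial derivatives. Such solutions obey two-sided Gaussian bounds and uniform Hölder estimates [22], which gives compactness. A small change of $y$ changes $e^A$ little in $L^1$. It therefore changes the kernel little in $L^1$, and by compactness also uniformly.

**(Z2)** *For $y_t=\theta t/T$ and $T\to0$, $Z\rho\to e^{\theta\cdot h}\rho$ weakly.*

Here $Z$ is the kernel of the diffusion with drift $f_\psi$, weighted by $\exp(T^{-1}\int_0^T\theta\cdot h(\psi_t)dt+O(T))$. The diffusion moves by $O(\sqrt T)$ in probability. The convergence is uniform over probability measures $\rho$ and bounded $\theta$.

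**(Z3)** *For $y=0$ and $T=\tau\le1$, $Z$ satisfies (6).*

On $\mathbb R^d$, the ratio $Z/p_\tau$ is the expectation of $\exp(\int f_\psi\cdot d\psi+O(\tau))$ over a Brownian bridge from $x$ to $x'$. Write the bridge as the straight segment plus $b_t$, where $db=dW'-b\,dt/(\tau-t)$ for a Brownian motion $W'$. The segment contributes at most $C|x-x'|$. The terms $\int f_\psi\cdot dW'$ and $\int|b_t|\,dt/(\tau-t)$ have Gaussian tails on the scale $\sqrt\tau$. This gives the upper bound, and Jensen's inequality gives the lower bound.

Now sum over lifts. If $\operatorname{dist}(x,x')\le1$, all lifts but the nearest have relative weight $O(\sqrt\tau)$. Otherwise (6) only asks for constant bounds, which follow from Gaussian summability.

The next five facts hold uniformly over agents.

**(F1)** *The sensory densities are bounded in a Hölder norm and bounded away from zero.*

By stationarity they solve $\frac12\Delta p=\nabla\cdot(bp)$ with the bounded field $b=\mathbb E[h+g\mid s]$. Probability solutions of this equation satisfy Hölder estimates and the Harnack inequality, with constants depending only on $k$ and $\|b\|_\infty$ [23].

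**(F2)** *For every real $m$, both $\mathbb E\int(\pi_t)^m\,d\psi$ and $\mathbb E\int(q_t)^m\,d\psi$ are bounded.*

Change to the measure $Q$ on $[0,1]$, and let $\mathcal X$ be the agent's history up to time $1$. Bayes' formula gives

$$
\pi_1(\psi_1)=(p_1\pi_0)(\psi_1)\,\frac{\mathbb E_Q[L_1\mid\mathcal X,\psi_1]}{\mathbb E_Q[L_1\mid\mathcal X]} .
$$

The first factor is bounded above and below. The inequalities of Hölder and Jensen therefore bound $\mathbb E\,\pi_1(\psi_1)^{m-1}=\mathbb E\int(\pi_1)^md\psi$. For $q_t=\mathbb E[\pi_t\mid X_t]$ use Jensen's inequality again; the case $0<m<1$ is trivial.

**(F3)** *$\mathbb E\|\pi_T-\pi^T\|_1\to0$ as $T\to\infty$.*

We argue as in [24]. The two densities are the normalised images of $\pi_0$ and $q_0$ under the same kernel. Call a unit time interval good if $W^s$ oscillates by at most $1$ on it. These events are independent and have a fixed positive probability.

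By (Z1), the first good interval makes the Hilbert projective distance between the images bounded by a constant. By Birkhoff's contraction theorem, each later good interval multiplies it by at most a fixed number less than $1$. The other intervals do not increase it. For probability densities, a small projective distance implies a small $L^1$ distance.

**(F4)** *If $d_w(q_t,\pi_t)\to0$ in probability along a sequence of agents, then $\mathcal E\to0$.*

By (Z1), $\pi_t$ lies in a compact set of continuous densities with probability as close to $1$ as we like. Hence $\mathbb E\|p_\tau\pi_t-\pi_t\|_1\to0$ uniformly as $\tau\to0$. The same holds for $q_t$ by Jensen's inequality. For fixed $\tau$, smoothing by $p_\tau$ turns weak closeness into uniform closeness. Thus $\mathbb E\|q_t-\pi_t\|_1\to0$. Finally,

$$
\mathcal E^2\le\mathbb E\|q_t-\pi_t\|_1\cdot\mathbb E\int(q_t+\pi_t)\ln^2\frac{q_t}{\pi_t}\,d\psi,
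$$

and (F2) bounds the last factor.

**(F5)** *If $h_1$ is nonconstant, every reflex has $\mathcal E>0$.*

Condition on the past up to time $0$ and on $s_T$, with $T=1+\eta$. Consider two sensory paths that rest until time $1$ and then move linearly to $s_T$, winding $n$ times around the first circle in opposite directions.

By (Z1) and (Z2), for large $n$ and small $\eta$ they give posterior means of $h_1$ near $\max h_1$ and near $\min h_1$. The same holds in tubes around them. Both tubes have positive conditional probability, since the conditional law of the path is equivalent to that of a Brownian bridge on the torus. So $\pi_T$ is not a function of $s_T$, whereas $q_T$ is.

## Appendix B. Construction of $V$

For $0<\beta\le1$ let

$$
V_\beta(s,\rho)=\inf_{\text{controls}}\mathbb E_Q\int_0^\infty e^{-\beta t}\langle\rho_t,c\rangle\,dt .
$$

This is concave and positively homogeneous in $\rho$.

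For each $t$, $L_t$ depends continuously in $L^1(Q)$ on the initial point, uniformly over controls. The discounted costs are therefore equicontinuous in the initial point. So $V_\beta$ is continuous, and for each $\varepsilon$ a finite set of controls contains an $\varepsilon$-optimal one for every $s$ and probability measure $\rho$.

The dynamic programming equation follows. Concatenation with these finitely many controls gives one inequality. Conditioning on the path up to time $T$ gives the other.

Let $m_\beta$ be the minimum of $V_\beta$ over $s$ and probability measures, so that $|\beta m_\beta|\le\|c\|_\infty$. Then $U_\beta=V_\beta-m_\beta|\rho|$ satisfies

$$
U_\beta(s,\rho)=\inf\mathbb E_Q\Big[\int_0^Te^{-\beta t}\langle\rho_t,c-\beta m_\beta\rangle dt+e^{-\beta T}U_\beta(s_T,\rho_T)\Big]. \tag{9}
$$

It is nonnegative and superadditive, and hence monotone in $\rho$. Below we take $T=1$ and start from probability measures.

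*Boundedness.* By (Z1) and the moment bounds on $M_1$, we have $R^{-1}\le\rho_1\le R$ outside an event of $Q$-probability $\epsilon(R)$, where $\epsilon(R)\to0$ uniformly over controls.

Start at a minimiser of $U_\beta$. Equation (9) gives a control with $\mathbb E_QU_\beta(s_1,\rho_1)\le C$. By monotonicity,

$$
Q\big(U_\beta(s_1,d\psi)>R^2\big)\le\epsilon(R)+C/R .
$$

Up to a constant factor this holds for any $s_0$, since the $Q$-law of $s_1$ is comparable to Lebesgue measure.

Now start at a maximiser, with value $\omega$. Outside an event of small probability, $U_\beta(s_1,\rho_1)\le R^3$. On that event it is at most $\omega|\rho_1|$, and $|\rho_1|$ is bounded in $L^2(Q)$. For a large $R$ independent of $\beta$, we get $\omega\le C+R^3+\omega/2$.

*Equicontinuity.* Let $(s,\rho)$ and $(s',\rho')$ be close, and take a nearly optimal control for the first. Couple the initial points $z_0=(\psi_0,s)$ and $z_0'=(\psi_0',s')$ so that they are close in probability. Pair the path $z_t$ with

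$$
z'_t=z_t+(1-t)(z'_0-z_0),
$$

and use the same actions on both. This defines a control for the second problem, because the sensory shift is deterministic.

The paired paths have the same endpoint. Their weights, including the Cameron–Martin factor of the shift, differ by $o(1)$ in $L^2(Q)$, uniformly in $\beta$ and the control. Hence the running costs differ by $o(1)$, and the terminal measures satisfy $\mathbb E_Q\|\rho_1-\rho'_1\|_1=o(1)$.

By (Z1), both terminal densities lie in a compact set of positive continuous functions with high probability. Their ratio therefore tends uniformly to $1$ in probability. Monotonicity, homogeneity and the bound $U_\beta\le\omega|\rho|$ show that the expected terminal costs differ by $o(1)$. Exchanging the two problems gives equicontinuity.

By Arzelà–Ascoli, $U_\beta\to V$ uniformly and $\beta m_\beta\to c^*$ along a sequence $\beta\to0$. Equation (9) then becomes Equation (4).

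## Appendix C. Nearly Optimal Langevin Agents

Fix a large $T$. The constants $C$ below do not depend on $T$. For a control, let $R(\psi,s)$ be the expectation of $\int_0^T(c-c^*)dt$ from the initial point $(\psi,s)$.

Since $V$ is bounded on probability measures, Equation (4) gives $R\ge-C$ for every control. For each $s$ it also gives a control with $\int R\,d\psi\le C$. By equicontinuity, finitely many controls suffice. Choosing among them according to $s_0$ gives a strategy with $\iint R\le C$.

This strategy is a limit in measure, for $dt\times Q$ with $s_0$ uniform, of strategies

$$
a_t=\alpha(t,s_{t_1},\dots,s_{t_N}),\qquad 0<t_j<T .
$$

Here $\alpha$ is smooth, vanishes near $t=0$ and $t=T$, and does not use sample $j$ until some time after $t_j$. Girsanov's formula makes $\iint R$ continuous under such limits, so we may assume this form. From $R\geq-C$, $\iint R\le C$ and $|R|\le CT$ we get $\|R\|_{L^2}\le C\sqrt T$.

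As internal coordinates take a clock $\vartheta\in\mathbb R/T\mathbb Z$ and registers $\lambda_1,\dots,\lambda_N\in\mathbb T^k$. With a smooth bump $\chi\ge0$ at the origin, componentwise sines and independent noises, set

$$
\begin{aligned}
d\vartheta&=dt+\sigma\,dW^\vartheta,\\
d\lambda_j&=\kappa^2\chi\big(\kappa(\vartheta-t_j)\big)\sin(s-\lambda_j)\,dt+\sigma\,dW^j,\\
da&=\kappa\sin\big(\alpha(\vartheta,\lambda_1,\dots,\lambda_N)-a\big)\,dt+dW^a .
\end{aligned}
$$

Together with Equation (1), this is a smooth nondegenerate diffusion on a torus, so it is ergodic.

Let $\sigma\to0$ and then $\kappa\to\infty$. In each turn of the clock, register $j$ is driven to $s$ at a rate of order $\kappa^2$ for a time of order $1/\kappa$, and is then held. The action follows $\alpha$ at rate $\kappa$. The noise in $s$ and $a$ prevents trapping at the unstable zeros of the sines. The actions thus converge in measure to the above strategy, uniformly in the state at the start of the turn.

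The clock is independent of the other noises. Girsanov's formula over the preceding unit of time therefore bounds by $C$ the $L^2$ norm of the density of $(\psi,s)$ at the start of a turn. By Cauchy–Schwarz, the expected excess cost of a turn is at most $C\sqrt T+o(1)$. Turns have mean length $T$, so

$$
\mathbb Ec-c^*\le C/\sqrt T+o(1).
$$

## Appendix D. Genericity of Condition 2

Linear independence is open and dense.

*Part (a).* We adapt to gradient fields the usual transversality argument for controlling ensembles of points [25]. Generically $\nabla h_1$ and $\nabla h_2$ have no common zero. Then on any finite set, $\xi=\nabla(h_1+jh_2)$ is nowhere zero for some integer $j$.

Fix $m,j,n$. Consider the $m$-tuples whose mutual distances are at least $1/n$ and on which $|\xi|\ge1/n$. By compactness, interpolation at all these tuples is an open condition on $h$. It suffices to show that it is dense.

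Keep $h_1+jh_2$ fixed and perturb $h_2$ by trigonometric polynomials of a fixed high degree. The iterated Lie brackets satisfy

$$
\operatorname{ad}_\xi^{\,l}\nabla h_2=\nabla^{l+1}h_2(\xi,\dots,\xi,\cdot)+\text{terms with lower derivatives of }h_2 .
$$

Where $\xi\ne0$, the leading term can be any vector. At each tuple, the values of these brackets for $0\le l\le2dm$ form a $dm\times(2dm+1)$ matrix that depends affinely and surjectively on the perturbation.

The matrices of rank less than $dm$ form a finite union of submanifolds of codimension at least $dm+2$. The tuples have only $dm$ dimensions. By parametric transversality, almost every perturbation gives full rank at all the tuples.

*Part (b).* On an open dense set, $u=h_1$ has a unique global maximiser $x_*$, which is nondegenerate. Let $\eta$ be the largest eigenvalue of $-\nabla^2u(x_*)$, with unit eigenvector $e$. Put $\Theta=|\nabla u|^2/(u(x_*)-u)$. Taylor expansion gives $\limsup_{x\to x_*}\Theta=2\eta$, locally uniformly in $u$, and

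$$
\Theta(x_*+te)\ge2\eta-\tfrac43\,t\,\partial_e^3u(x_*)+O(t^2).
$$

A small perturbation makes $\partial_e^3u(x_*)\neq0$. Hence $\sup\Theta>2\eta$ on an open dense set. There the maximisers of $\Theta$ form a nonempty compact set away from $x_*$, which depends upper semicontinuously on $u$.

The condition that this set has diameter less than $1/n$ is therefore open. To see that it is dense, add to $u$ a small bump supported in a tiny ball around one maximiser, with positive value and zero gradient at the centre. This increases $\Theta$ at the centre and leaves it unchanged outside the ball. All maximisers then lie in the ball. Intersecting over $n$ proves (b).
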